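# Single-source 2-splittable flow with exponentially small overload in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-source *$b$-splittable flow* delivers the demand of every commodity from a common source on at most $b$ paths. Suppose that a feasible fractional flow exists and that all capacities are at least $U\geqslant 1$ times the maximum demand $d_{\max}$. The standard rounding exceeds capacities by at most $d_{\max}/b$, and in directed networks this is best possible for every $U$. We show that in undirected networks, without a budget constraint, an overload of $2^{-\Omega(bU)}d_{\max}$ is achievable in polynomial time for every $b\geqslant 2$. This is optimal up to the constant in the exponent, whereas for $b=1$ an overload of $\Omega(d_{\max})$ may be unavoidable. For undirected networks with integer data and capacities $\Omega(d_{\max}\log d_{\max})$, the cut condition guarantees a 2-splittable flow with no overload at all. We also give a directed no-bottleneck instance in which every unsplittable flow as cheap as the fractional optimum has congestion at least $2.01$. Hence the known $(2,1)$-guarantee for 2-splittable flow, measured against the fractional optimum, does not extend to one path.

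*Keywords:* Approximation algorithms; Graph algorithms; Cut condition; Splittable flow; Unsplittable flow

## 1. Introduction

An instance of the *single-source unsplittable flow* problem (UFP) consists of a directed or undirected graph $G=(V,E)$ with capacities $u_e>0$ and costs $c_e\geqslant 0$, a source $s$, and $k$ commodities. Commodity $i$ asks for $d_i>0$ units at a sink $t_i\neq s$. Sinks may coincide and parallel edges are allowed. A *fractional flow* delivers each demand on any number of $s$-$t_i$ paths. It is *$b$-splittable* if no commodity uses more than $b$ paths, and *unsplittable* if each uses one. The *load* $y_e$ is the total value of the paths through $e$. On an undirected edge the two directions add up and do not cancel. The cost is $c(y)=\sum_e c_ey_e$. The *overload* of $y$ is $\max\{0,\max_e(y_e-u_e)\}$, its *congestion* is $\max\{1,\max_e y_e/u_e\}$, and $y$ is *feasible* if its overload is zero.

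A feasible fractional flow exists exactly when the *cut condition* holds: for every $S\subseteq V\setminus\{s\}$, the edges that enter $S$ have total capacity at least the total demand in $S$. We write $U=u_{\min}/d_{\max}$, so that the customary no-bottleneck assumption reads $U\geqslant1$. Our question is how much capacity must be added to such an instance when each commodity is limited to $b$ paths.

The study of UFP goes back to Kleinberg [8], and that of $b$-splittable flows to Baier et al. [1]. Dinitz et al. [3] round any feasible fractional flow to an unsplittable flow of overload at most $d_{\max}$. If every demand is first cut into $b$ equal parts, their theorem gives a $b$-splittable flow of overload at most $d_{\max}/b$. We know of no earlier bound of smaller order for general undirected networks, however large $U$ is.

Much of the later work concerns costs. A $(\rho,1)$-*guarantee* says that a feasible fractional flow of a no-bottleneck instance can be rounded with congestion at most $\rho$ and no increase in cost. Building on Kolliopoulos and Stein [10], Skutella [15] proved a $(3,1)$-guarantee for one path. Kolliopoulos [9] proved a $(2,1)$-guarantee for two paths, motivated by the open question of achieving these ratios with one. Salazar and Skutella [14] obtained $(1+O(1/b),1)$ for $b$ paths. Recently Kumar and Swamy [11] rounded any acyclic flow to a 2-splittable flow of no greater cost, changing each load by at most $d_{\max}$.

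On the negative side, a $(2-\varepsilon,1)$-approximation for the congestion and cost of UFP is NP-hard [4]. Rybin [13], see also [6], disproved Goemans' conjecture that an unsplittable flow can always preserve cost with overload $d_{\max}$. His example does not exclude a $(2,1)$-guarantee, which lets a fractional load $x_e$ grow to $2\max\{x_e,d_{\max}\}$.

We show that in undirected networks a second path reduces the overload exponentially. The following results assume the cut condition and disregard costs.

* If $U\geqslant40L$ for an integer $L\geqslant1$, two paths per commodity give overload below $4^{-L}d_{\max}$. At most a $40L/U$ fraction of the commodities is split (Theorem 3.1).
* For $b\geqslant2$ and $U\geqslant1$ the worst-case overload is $2^{-\Theta(bU)}d_{\max}$, while for $b=1$ it is $\Theta(d_{\max})$ (Corollary 3.2 and Theorem 4.1). Under the no-bottleneck assumption alone, congestion $1+\varepsilon$ therefore takes $\Theta(\log(1/\varepsilon))$ paths per commodity in the worst case. The bound from [3] is $\lceil1/\varepsilon\rceil$.
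* For integer data with $u_{\min}\geqslant40\,d_{\max}\lceil\log_4d_{\max}\rceil$, there is a *feasible* 2-splittable flow (Corollary 3.3). This capacity threshold is optimal up to a constant factor.

All three upper bounds come from a cost-preserving rounding theorem for directed flows that are large on every edge they use (Theorem 2.4). In general, directed edges, a budget, or a second source each bring the overload back to $d_{\max}/b$ (Theorem 4.2). Finally, we show that one path admits no $(2,1)$-guarantee (Theorem 4.3). This answers the question in [9] negatively when the benchmark is the fractional optimum, as it is in [9,15]. Whether a $(2,1)$-approximation exists relative to the best unsplittable solution remains open.

The algorithm cuts small pieces of geometrically decreasing sizes off some commodities, and uses the pieces of each size to correct the error left by the larger ones. Passing a rounding error forward is the idea of error diffusion [5]. Breaking demands into powers of two comes from [9], and [11] also rounds a second flow after fixing one piece of each commodity. Power-of-two path values have been used to decompose an $s$-$t$ flow with a logarithmic overhead over a width parameter [2,7]. Those results bound the total number of paths and have no individual demands to meet.

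## 2. The algorithm for thick flows

In this section $G$ is directed. A vector $x\in\mathbb R^E$ *serves* a collection of demands if its net inflow at each vertex $v\neq s$ equals the total demand with sink $v$. A nonnegative such vector is a *flow*. It decomposes into paths for the commodities and a circulation. We keep the circulation, as it is essential in Section 3. A flow is *$\tau$-thick* if every $x_e$ is either zero or at least $\tau$. We rely on the theorem of Dinitz et al.

**Theorem 2.1** [3]. *Given a flow $x$ serving demands of size at most $\delta$, one can find in polynomial time an unsplittable flow $y$ for these demands with $y_e\leqslant x_e+\delta$ for all $e$.*

We also need the scaling algorithm of [10,15], with the two-sided analysis of [12]. We include the argument because our flows contain cycles. Fix $\eta>0$ and call a number *dyadic* if it equals $2^h\eta$ for some $h\in\mathbb Z$. Let $x$ serve dyadic demands whose distinct values are $\delta_1<\delta_2<\cdots$. Start with $y=0$ and $r=x$. Throughout, $r$ is a flow serving the commodities not yet routed.

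In round $j$ all unrouted demands are multiples of $\delta_j$. By the integrality theorem for minimum-cost flows, we can round every $r_e$ up or down to a multiple of $\delta_j$ so that $r$ serves the same demands at no greater cost. Then, for each commodity of demand $\delta_j$ in turn, we choose a path from $s$ to its sink on which $r$ is positive, and move $\delta_j$ units on that path from $r$ to $y$.

The sum $y+r$ changes only when $r$ is rounded. On each edge it changes by less than $\delta_1$ in round 1. In round $j>1$ it changes by at most $\delta_j-\delta_{j-1}$, because $r_e$ is already a multiple of $\delta_{j-1}$. These bounds telescope, and at the end $r$ is a circulation. This proves the next lemma.

**Lemma 2.2.** *Given a flow $x$ serving dyadic demands of size at most $\delta$, one can find in polynomial time an unsplittable flow $y$ for these demands and a circulation $r\geqslant0$ such that* (i) *$|y_e+r_e-x_e|<\delta$ for all $e$, and* (ii) *$c(y+r)\leqslant c(x)$.*

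Our first task is to select the commodities that will be split. We want $L$ disjoint groups, each served by a flow that is present on *every* edge. Let $z$ be a flow serving dyadic demands $w_1,\ldots,w_k\leqslant1$, and suppose that $z_e\geqslant m\geqslant6L$ for all $e\in E$. Put $m_j=m-6(j-1)$. Before step $j$, for $j=1,\ldots,L$, we have a set $R_j$ of unselected commodities and a flow $z^j$ that serves $(w_i)_{i\in R_j}$ and is at least $m_j$ on every edge. Initially $R_1=\{1,\ldots,k\}$ and $z^1=z$.

In step $j$ let $\lambda=5/m_j<1$, and form an auxiliary instance. Every old edge $e$ gets flow $\lambda z^j_e$ and cost zero. Every $i\in R_j$ gets a new private sink $t_i'$ and two new edges:

* $(t_i,t_i')$, with flow $\lambda w_i$ and cost $1/w_i$;
* $(s,t_i')$, with flow $(1-\lambda)w_i$ and cost zero.

This flow serves the demands $w_i$ at the new sinks and costs $\lambda|R_j|$. Apply Lemma 2.2 with $\delta=1$ to obtain $y$ and $r$. No edge leaves a new sink, so $r$ vanishes on the new edges and only commodity $i$ uses an edge into $t_i'$.

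Let $T_j$ consist of the commodities whose path ends with $(t_i,t_i')$, and let $g^j$ be the restriction of $y+r$ to the old edges. Then $g^j$ serves $(w_i)_{i\in T_j}$ at the original sinks, and

$$|g^j_e-\lambda z^j_e|<1\quad(e\in E),\qquad |T_j|\leqslant\lambda|R_j|.$$

The second inequality holds because the auxiliary cost of $y+r$ is $|T_j|$. Set $z^{j+1}=z^j-g^j$ and $R_{j+1}=R_j\setminus T_j$. On every edge,

$$g^j_e>\lambda m_j-1=4,\qquad z^{j+1}_e>(1-\lambda)m_j-1=m_{j+1}\geqslant0 .$$

So the invariant is maintained. Moreover $|R_{j+1}|\geqslant(1-\lambda)|R_j|\geqslant(m_{j+1}/m_j)|R_j|$, and hence $|R_{L+1}|\geqslant(1-6L/m)k$. We record the outcome.

**Lemma 2.3.** *Let $z$ be a flow serving dyadic demands $w_1,\ldots,w_k\leqslant1$, with $z_e\geqslant m\geqslant6L$ for all $e$. In time polynomial in $L$ and the input size one can find disjoint sets of commodities $T_1,\ldots,T_L$ and flows $g^1,\ldots,g^L$ such that*

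(i) *$g^j$ serves $(w_i)_{i\in T_j}$ and $g^j_e\geqslant4$ for all $e$,*

(ii) *$g^1+\cdots+g^L\leqslant z$, and*

(iii) *$|T_1|+\cdots+|T_L|\leqslant6Lk/m$.*

We turn to the algorithm itself. Scale so that $d_{\max}=1$. Let $x$ be a $\tau$-thick flow serving $d_1,\ldots,d_k$, where $\tau\geqslant12L$, and let $\eta\geqslant4^{-L}$. Delete the edges with $x_e=0$.

The following operation, which we call *shrinking*, is used twice. Suppose that a flow $g$ serves demands $a_i$, and that $\mu a_i\leqslant a_i'\leqslant a_i$ for all $i$, where $0\leqslant\mu\leqslant1$. Decompose $g$, multiply the paths of commodity $i$ by $a_i'/a_i$, and leave the circulation unchanged. The resulting flow $g'$ serves the demands $a_i'$ and satisfies $\mu g\leqslant g'\leqslant g$.

Let $w_i$ be the largest dyadic number not exceeding $d_i$, so that $d_i/2<w_i\leqslant d_i$. Shrink $x$ to a flow $z$ that serves the demands $w_i$ and satisfies $x/2\leqslant z\leqslant x$. Apply Lemma 2.3 to $z$ with $m=\tau/2$. Define

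$$\sigma_j=\min\{1,4^{L-j}\eta\},\qquad j=0,1,\ldots,L .$$

Then $\sigma_0=1$, $\sigma_L\leqslant\eta$, and $\sigma_{j-1}\leqslant4\sigma_j$. From each commodity $i\in T_j$ cut off a *piece of level $j$*, of size

$$p_i=\min\{w_i,4^{L-j}\eta\}.$$

This number is dyadic. Since $w_i\leqslant1$, it satisfies $\sigma_jw_i\leqslant p_i\leqslant w_i$ and $p_i\leqslant\sigma_j$. Put $p_i=0$ if $i$ lies in no group. The nonzero remainders $d_i-p_i$ are the *pieces of level $0$*. Thus every commodity has at most two pieces, and every piece of level $j$ has size at most $\sigma_j$.

For $j\geqslant1$ shrink $g^j$ to a flow $x^j$ that serves the pieces of level $j$ and satisfies $\sigma_jg^j\leqslant x^j\leqslant g^j$. Lemma 2.3(i) gives the key inequality

$$x^j_e\geqslant4\sigma_j\geqslant\sigma_{j-1}\qquad\text{for all }e\in E,\ j=1,\ldots,L. \tag{1}$$

Since $\sum_{j\geqslant1}x^j\leqslant z\leqslant x$, the vector $x^0=x-\sum_{j\geqslant1}x^j$ is a flow. It serves the pieces of level 0.

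We now compute unsplittable flows $y^0,\ldots,y^L$ for the pieces of levels $0,\ldots,L$, in this order. Level $j$ is routed according to

$$f^j=(x^0+\cdots+x^j)-(y^0+\cdots+y^{j-1}).$$

For $h<j$ the flows $x^h$ and $y^h$ serve the same demands, so $f^j$ serves exactly the pieces of level $j$. We must check that it is nonnegative. This holds for $f^0=x^0$. If $j<L$ and $f^j\geqslant0$, apply Theorem 2.1 to $f^j$ to obtain $y^j$ with $y^j_e\leqslant f^j_e+\sigma_j$. By (1),

$$f^{j+1}_e=x^{j+1}_e+(f^j_e-y^j_e)\geqslant\sigma_j-\sigma_j=0 .$$

The pieces of level $L$ are dyadic and have size at most $\eta$. For them we apply Lemma 2.2 to $f^L$, with $\delta=\eta$ and the true costs, and obtain $y^L$ and a circulation $r\geqslant0$.

The output $y=y^0+\cdots+y^L$ is a 2-splittable flow for the original demands. By the definition of $f^L$,

$$y+r-x=y^L+r-f^L .$$

So the errors of all earlier levels have disappeared, in the loads and in the cost. Lemma 2.2 yields $|y_e+r_e-x_e|<\eta$ and $c(y)\leqslant c(y+r)\leqslant c(x)$. If the support of $x$ is acyclic then $r=0$. Only members of the groups are split, and there are at most $12Lk/\tau$ of them. If every $d_i$ is a multiple of $\eta$, then so are $w_i$, $p_i$ and $d_i-p_i$. Undoing the scaling, we obtain our rounding theorem.

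**Theorem 2.4.** *Let $L\geqslant1$ be an integer, $\tau\geqslant12L\,d_{\max}$ and $\eta\geqslant4^{-L}d_{\max}$. Given a $\tau$-thick flow $x$ serving $d_1,\ldots,d_k$ in a directed graph with nonnegative costs, one can find in time polynomial in $L$ and the input size a 2-splittable flow $y$ for these demands, within the support of $x$, such that*

(i) *$y_e<x_e+\eta$ for all $e$, and also $y_e>x_e-\eta$ if the support of $x$ is acyclic,*

(ii) *$c(y)\leqslant c(x)$,*

(iii) *at most $12Lk\,d_{\max}/\tau$ commodities use two paths, and*

(iv) *if all demands are multiples of $\eta$, then so are all path values.*

## 3. The algorithm for undirected networks

In an undirected network with large capacities, a feasible flow can always be made thick. Consider an instance that satisfies the cut condition and has $U\geqslant40L$, and let $4^{-L}d_{\max}\leqslant\eta\leqslant d_{\max}$. If $U\geqslant k$, every unsplittable flow is feasible. We may therefore assume $L<k$, so the running time will be polynomial.

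Compute a feasible fractional flow. Orient each edge $e$ in the direction of its net flow $x_e\geqslant0$, arbitrarily if $x_e=0$. Put $\tau=0.3\,u_{\min}\geqslant12L\,d_{\max}$ and build a directed flow as follows.

*Case 1.* $x_e\geqslant\tau$. Keep the oriented edge, with flow $x_e$.

*Case 2.* $x_e<\tau$. Give the oriented edge flow $x_e+\tau$, and add a reverse edge with flow $\tau$.

The new flow serves the same demands and is $\tau$-thick. Apply Theorem 2.4 and read the resulting paths in $G$. An edge in Case 1 gets load less than $u_e+\eta$. An edge in Case 2 gets, in both directions together, less than

$$3\tau+2\eta\leqslant0.9\,u_{\min}+2d_{\max}\leqslant u_e .$$

Thus

$$y_e<u_e+\eta\qquad\text{for all }e\in E. \tag{2}$$

At most $12Lk\,d_{\max}/\tau=40Lk/U$ commodities are split. The choice $\eta=4^{-L}d_{\max}$ gives our main theorem.

**Theorem 3.1.** *Let $L\geqslant1$ be an integer. Given an undirected* UFP *instance that satisfies the cut condition and has $U\geqslant40L$, one can find in polynomial time a 2-splittable flow $y$ for all demands such that*

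(i) *$y_e<u_e+4^{-L}d_{\max}$ for all $e\in E$, and*

(ii) *all but at most $40Lk/U$ commodities use a single path.*

The same proof covers directed networks whose edges come in antiparallel pairs, such as networks of full-duplex links. One first cancels opposite flow within each pair.

For general $b\geqslant2$, put $b'=\lfloor b/2\rfloor\geqslant b/3$. If $b'U\geqslant40$, cut every demand into $b'$ equal parts and apply Theorem 3.1 with

$$L=\lfloor b'U/40\rfloor\geqslant b'U/80\geqslant bU/240 .$$

If $b'U<40$, then $bU<120$. In that case halve every demand and apply Theorem 2.1 to the oriented fractional flow. The overload is at most $d_{\max}/2\leqslant2^{-bU/120}d_{\max}$. For the running time we may assume $b<|E|$, since otherwise a path decomposition of the fractional flow is already $b$-splittable.

**Corollary 3.2.** *Given $b\geqslant2$ and an undirected* UFP *instance that satisfies the cut condition, one can find in polynomial time a $b$-splittable flow of overload at most $2^{-bU/120}d_{\max}$. In particular, if $U\geqslant1$ and $0<\varepsilon\leqslant1/2$, then $O(\log(1/\varepsilon))$ paths per commodity suffice for congestion $1+\varepsilon$.*

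Now let the capacities and demands be integers. The case $d_{\max}=1$ is the integrality theorem for maximum flows. Otherwise take $L=\lceil\log_4d_{\max}\rceil$ and $\eta=1$, and suppose $U\geqslant40L$. By Theorem 2.4(iv) all path values are integers, so the strict inequality (2) gives $y_e\leqslant u_e$.

**Corollary 3.3.** *An undirected* UFP *instance with integer capacities and demands and with $u_{\min}\geqslant40\,d_{\max}\lceil\log_4d_{\max}\rceil$ has a feasible 2-splittable flow if and only if it satisfies the cut condition. In that case such a flow, with integer path values, can be found in polynomial time.*

With one path, feasibility is NP-complete on the same class of instances. Take a Partition instance with sum $2A$, and put $D=2A$ and $N=40\lceil\log_4D\rceil$. Join $s$ to a common sink by two edges of capacity $ND+A$. The demands are the given numbers together with $2N$ copies of $D$. In a feasible unsplittable flow each edge takes exactly $N$ of the copies, which leaves room $A$ on each.

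## 4. The lower bounds

We first show that the rate in Corollary 3.2 is the right one. Fix integers $U,b\geqslant1$, and put $k=2U+1$ and $M=2^{bk+1}$. Take vertices $s=v_0,v_1,\ldots,v_M$ and $k$ unit demands at $v_M$. For $j=0,\ldots,M-1$, join $v_j$ to $v_{j+1}$ by two undirected edges, of capacities $U+j/M$ and $U+1-j/M$. Each pair has total capacity $k$, so the cut condition holds.

Consider a $b$-splittable flow of overload $\varepsilon$ in which $q$ commodities use more than one path. The two loads in each pair sum to $k$. Hence the load of the first edge of pair $j$ is within $\varepsilon$ of $U+j/M$. Every load is an integer plus a subset sum of the at most $bq$ path values of the split commodities. Modulo 1, the loads therefore take at most $2^{bq}$ values.

It follows that the $M$ points $j/M$ of the circle $\mathbb R/\mathbb Z$ are covered by $2^{bq}$ intervals of length $2\varepsilon$. Each interval contains at most $2\varepsilon M+1$ of the points, so

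$$1\leqslant2^{bq}(2\varepsilon+1/M)\leqslant2^{bq+1}\varepsilon+1/2 .$$

**Theorem 4.1.** *For all integers $U,b\geqslant1$ there is an undirected instance with $2U+1$ unit demands and $u_{\min}=U$ that satisfies the cut condition, and in which every $b$-splittable flow that splits $q$ commodities has overload at least $2^{-bq-2}$. In particular,*

(i) *every unsplittable flow has overload at least $1/4$, and*

(ii) *every $b$-splittable flow has overload at least $2^{-b(2U+1)-2}$.*

For $b=2$, overload $4^{-L}$ forces $q\geqslant L-1$. So for $L\geqslant2$ the fraction of split commodities in Theorem 3.1 has the optimal order. Multiplying all data of the instance for $b=2$ by $M=2^{4U+3}$ gives an integer instance with $u_{\min}=\frac14d_{\max}(\log_2d_{\max}-3)$ and no feasible 2-splittable flow. So the logarithm in Corollary 3.3 is necessary.

Next we examine the hypotheses of Theorem 3.1. Take vertices $s,t,v_1,\ldots,v_n$ and edges $sv_j$ and $v_jt$, all of capacity $U+1/n$. Place $U$ unit demands at each $v_j$ and one at $t$. Spreading the last demand evenly gives a feasible fractional flow. In a $b$-splittable flow, this commodity sends at least $1/b$ through some $v_j$. We consider three variants.

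*Directed edges.* Direct the edges as $(s,v_j)$ and $(v_j,t)$. Then $(s,v_j)$ also carries all the demand at $v_j$, so its load is at least $U+1/b$.

*A budget.* Leave the edges undirected, and give cost 1 to those at $t$ and cost 0 to the others. The fractional flow costs 1, and the commodity at $t$ must pay this much by itself. In a flow of cost at most 1 all other commodities use their direct edges. Again $sv_j$ has load at least $U+1/b$.

*Two sources.* Leave the edges undirected, and let $t$ send $U$ further unit commodities to each of $v_1,\ldots,v_n$. A feasible fractional flow still exists. The two edges at $v_j$ together carry at least $2U+2/b$.

**Theorem 4.2.** *For all integers $U,b,n\geqslant1$, each of the following settings has a fractionally feasible instance with unit demands and capacities at least $U$ in which every admissible $b$-splittable flow has overload at least $1/b-1/n$:*

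(i) *directed networks with one source,*

(ii) *undirected networks with one source, when the cost may not exceed the fractional optimum, and*

(iii) *undirected networks with two sources.*

Finally we return to the $(2,1)$ question for one path. We start from the network of Rybin [13], in which three commodities have free routes that conflict in pairs. To make the conflicts persist at congestion 2, we replace its first edge by two parallel routes, add three small commodities and change the numbers.

The vertices are $s,a_1,a_2,v_1,v_2,v_3,t_1,t_2,t_3$. Commodities 1, 2 and 3 have demands $100$, $91$ and $100$ at $t_1$, $t_2$ and $t_3$. There is also a commodity of demand $10$ at each of $a_1$, $a_2$ and $v_3$. The table lists the directed edges and a feasible fractional flow $x$.

| Edge | $x_e$ | $u_e$ | $c_e$ |
|---|---|---|---|
| $(s,a_1)$, $(s,a_2)$, each | 100 | 100 | 0 |
| $(a_1,v_1)$, $(a_2,v_1)$, each | 90 | 100 | 0 |
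| $(v_1,v_2)$ | 104 | 104 | 0 |
| $(v_2,v_3)$ | 100 | 100 | 0 |
| $(v_2,t_1)$ | 4 | 100 | 0 |
| $(v_3,t_2)$ | 66 | 100 | 0 |
| $(v_3,t_3)$ | 24 | 100 | 0 |
| $(s,t_1)$ | 96 | 100 | 91 |
| $(s,t_2)$ | 25 | 100 | 100 |
| $(v_1,t_3)$ | 76 | 100 | 91 |

Here $u_{\min}=d_{\max}=100$ and $c(x)=8736+2500+6916=18152$. In an unsplittable flow each of commodities 1, 2 and 3 pays either $0$ or $9100$. If the total cost is below $18200$, at least two of them pay nothing.

*Case 1.* Commodities 1 and 2 pay nothing. Then both pass through $v_1$, as commodity 3 always does. Two of the three share an edge $(s,a_j)$, which also carries the demand at $a_j$. Its load is at least $100+91+10=201$.

*Case 2.* Commodities 2 and 3 pay nothing. Then $(v_2,v_3)$ carries both of them and the demand at $v_3$, a load of $201$.

*Case 3.* Commodities 1 and 3 pay nothing. Then $(v_1,v_2)$ carries both of them and the demand at $v_3$, a load of at least $210>2.01\cdot104$.

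**Theorem 4.3.** *There is a directed acyclic* UFP *instance with $u_{\min}=d_{\max}$ and a feasible fractional flow $x$ such that every unsplittable flow of cost at most $1.002\,c(x)$ has congestion at least $2.01$. In particular, the $(2,1)$-guarantee of* [9] *for 2-splittable flows does not hold for unsplittable flows.*

## References

[1] G. Baier, E. Köhler, M. Skutella, The $k$-splittable flow problem, Algorithmica 42 (2005) 231–248.

[2] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A.I. Tomescu, L. Williams, Width helps and hinders splitting flows, arXiv:2207.02136, 2022.

[3] Y. Dinitz, N. Garg, M.X. Goemans, On the single-source unsplittable flow problem, Combinatorica 19 (1999) 17–41.

[4] T. Erlebach, A. Hall, NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow, in: Proc. 13th ACM-SIAM Symp. on Discrete Algorithms, 2002.

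[5] R.W. Floyd, L. Steinberg, An adaptive algorithm for spatial greyscale, Proc. Society for Information Display 17 (1976) 75–77.

[6] J. Ge, N. Xie, L. Li, J. Li, Goemans's unsplittable-flow conjecture: the anatomy of AI-assisted counterexample discovery, arXiv:2611.23244, 2026.

[7] A. Grigorjew, W. Jiamjitrak, B. Mumey, A.I. Tomescu, Width parameters for minimum flow decomposition, arXiv:2409.20278, 2024.

[8] J.M. Kleinberg, Single-source unsplittable flow, in: Proc. 37th Annual IEEE Symp. on Foundations of Computer Science, 1996, pp. 68–77.

[9] S.G. Kolliopoulos, Minimum-cost single-source 2-splittable flow, Inform. Process. Lett. 94 (2005) 15–18.

[10] S.G. Kolliopoulos, C. Stein, Approximation algorithms for single-source unsplittable flow, SIAM J. Comput. 31 (2002) 919–946.

[11] N. Kumar, C. Swamy, Single-source minimum-cost unsplittable flow in general directed graphs, arXiv:2612.31717, 2026.

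[12] S. Morell, M. Skutella, Single source unsplittable flows with arc-wise lower and upper bounds, Math. Programming 192 (2022) 477–496.

[13] D. Rybin, Counterexample to Goemans' conjecture, found with ChatGPT and announced in July 2026; reproduced in [6].

[14] F. Salazar, M. Skutella, Single-source $k$-splittable min-cost flows, Oper. Res. Lett. 37 (2009) 71–74.

[15] M. Skutella, Approximating the single source unsplittable min-cost flow problem, Math. Programming B 91 (2002) 493–514.
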